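# When One Reinforcement Learning Call Suffices for Imitation: Value Flow and the Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) revises its reward as the policy changes. A simpler family of methods computes one reward from the demonstrations and calls a reinforcement learning (RL) solver once. It has remained unknown which policy classes can be imitated in this way, and at what cost in data. We answer the first question, and nearly the second, for average-reward problems whose expert has mixing time $\tau$. A fixed reward can reach every accuracy if and only if the policy class has finite *star number* $\mathfrak s$. In particular, every fixed reward fails for linear classifiers in the plane, for which AIL succeeds. A finite star number is only a one-time cost: accuracy $\varepsilon$ requires $\Omega(\tau^2\mathfrak s+\tau d/\varepsilon)$ demonstrated steps, and $\widetilde O(\tau^2\mathfrak s+\tau^3d/\varepsilon)$ suffice, where $d$ is the Natarajan dimension. For tabular problems with $S$ states, we give a fixed reward that needs $\widetilde O(\tau S/\varepsilon)$ steps. This improves the earlier bound $O(\tau^3S/\varepsilon^2)$ and is optimal, up to logarithms, among all algorithms. Finally, if the solver controls only the poorly covered states, one call also imitates stochastic tabular experts, with an optimal leading term.

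## 1 Introduction

Imitation learning (IL) asks for a policy that behaves like a demonstrator. Behavioral cloning treats this as supervised learning, so its errors can compound (Ross & Bagnell, 2010). Over an unbounded horizon, a single wrong guess at a rare state can trap the agent forever. AIL (Ho & Ermon, 2016) prevents this by alternating between RL and updates of the reward, which makes training difficult.

Several methods avoid the alternation by fixing the reward in advance. They reward the support of the demonstrations (Wang et al., 2019; see also Reddy et al., 2020) or penalize disagreement within an ensemble of cloned policies (Brantley et al., 2020). Their theory is incomplete. The bound of Brantley et al. contains an instance-dependent coefficient. Ciosek (2022) proved a distribution-free bound, but only for deterministic tabular experts and without a matching lower bound. These works leave the following question open.

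> **Question.** For which experts can imitation be reduced to one RL call with a reward computed from the demonstrations alone, and how many demonstrations does this require?

**Table 1.** Demonstrated steps needed for accuracy $\varepsilon$ with one RL call. The last two lower bounds hold for all algorithms. The last row also executes the cloned policy on well-covered states.

| Expert | Earlier guarantee | This paper | Lower bound (this paper) |
|---|---|---|---|
| Deterministic, general class | Instance-dependent | $\widetilde O(\tau^2\mathfrak s+\tau^3d/\varepsilon)$ | $\Omega(\tau^2\mathfrak s+\tau d/\varepsilon)$ |
| Deterministic, tabular | $O(\tau^3S/\varepsilon^2)$ | $\widetilde O(\tau S/\varepsilon)$ | $\Omega(\tau S/\varepsilon)$ |
| Stochastic, tabular, $A$ actions | None known to us | $O(S(A+\tau)/\varepsilon^2)+\widetilde O(\tau^3SA/\varepsilon)$ | $\Omega(S(A+\tau)/\varepsilon^2)$ |

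### 1.1 Our Contribution

Our starting point is the *value flow* mechanism of Xu et al. (2026). In their dual form of distribution matching, the optimal implicit reward is constant outside the demonstrations. Actions there are nevertheless ranked, because Bellman constraints carry value back from the demonstrated states. This suggests that a reward need only mark where the expert is known, leaving the solver to find the way back.

We first find the limit of this approach. Every fixed reward, however it is designed, needs $\Omega(\tau^2\mathfrak s)$ steps to reach even constant accuracy (Theorem 1). AIL has no such requirement (Proposition 1).

We then show that the star number is the only obstruction (Theorem 2). The main step is a lemma saying that the region marked as uncertain need not shrink with $\varepsilon$. Once the expert avoids it often enough, the imitation gap is governed by the error of the cloned policy.

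Finally, we obtain the optimal rate for deterministic tabular experts (Theorem 3) and the optimal leading term for stochastic ones (Theorem 4).

## 2 Preliminaries

**Markov Decision Process.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S$ and $A\ge2$, a kernel $P$, and an initial distribution. Policies may be randomized and depend on the history. An *occupancy* of $\pi$ is a limit point $\nu$ of $\frac1H\sum_{t\le H}\mathbb P^\pi(s_t=\cdot,a_t=\cdot)$ as $H\to\infty$. Every occupancy is a *flow*, meaning that its state marginal $\bar\nu$ satisfies $\bar\nu(s')=\sum_{s,a}\nu(s,a)P(s'|s,a)$.

We write $\nu(g)$ for the mean of $g$ under $\nu$. The average reward $J_r(\pi)$ is the minimum of $\nu(r)$ over the occupancies of $\pi$. A policy is *$\xi$-optimal* if $J_r(\pi)\ge\sup_{\pi'}J_r(\pi')-\xi$.

**Imitation Learning.** The expert $\pi^{\rm E}$ is stationary. Its chain $P_{\rm E}$ has stationary distribution $\mu$, and its occupancy is $\nu^{\rm E}$. As in Ciosek (2022), we assume $\max_s{\rm TV}(P_{\rm E}^\tau(s,\cdot),\mu)\le1/4$. The integer $\tau\ge1$ is known. By submultiplicativity (Levin & Peres, 2017, Chapter 4),

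$$\max_{s,s'}{\rm TV}\big(P_{\rm E}^t(s,\cdot),P_{\rm E}^t(s',\cdot)\big)\le2^{-\lfloor t/\tau\rfloor}.\tag{1}$$

We assume nothing about the mixing of other policies.

The data $\mathcal D$ are $n\ge2$ consecutive state-action pairs of the expert, started from $\mu$. For any other start, discarding the first $\tau\lceil\log_2n\rceil$ steps changes our bounds by at most $1/n$. The *imitation gap* is

$${\rm Gap}(\pi)=\max_{\nu\text{ occupancy of }\pi}{\rm TV}(\nu,\nu^{\rm E}).$$

It equals the largest loss in average reward over all true rewards with values in $[0,1]$. The notation $\widetilde O$ hides logarithmic factors.

**Policy Classes.** Fix $\mathcal F\subseteq\mathcal A^{\mathcal X}$. An *instance* consists of an MDP, a known feature map $\phi:\mathcal S\to\mathcal X$, and an expert $f\circ\phi$ with $f\in\mathcal F$ that mixes as above. We abbreviate $f(\phi(s))$ to $f(s)$. In the *tabular* setting, the state space is fixed and the expert is otherwise unrestricted.

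Points $x_1,\dots,x_k$ form a *star set* if there are $f_0,\dots,f_k\in\mathcal F$ such that, for $i,j\ge1$, $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of star sets (Hanneke & Yang, 2015).

The *Natarajan dimension* $d$ is the largest number of points, each with two distinct candidate actions, on which $\mathcal F$ realizes every combination of candidates. For two actions it is the VC dimension. Always $d\le\mathfrak s$. Linear classifiers in the plane have $d=3$ and $\mathfrak s=\infty$.

**Fixed-Reward Reductions.** A *fixed-reward reduction* is a possibly randomized map from $(\mathcal S,\phi,\mathcal D)$ to a reward $r:\mathcal S\times\mathcal A\to[0,1]$. It may use $\mathcal F$, $\tau$ and $\varepsilon$, but not $P$. Its *risk* at solver tolerance $\xi$ is

$$R_\xi=\mathbb E\,\sup\{{\rm Gap}(\pi):\pi\text{ is }\xi\text{-optimal for }r\}.$$

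The reduction *reaches accuracy $\varepsilon$* if there is one $\xi>0$ such that $R_\xi\le\varepsilon$ on every instance.

## 3 Revisiting Fixed-Reward Imitation

We first record what is possible when the reward may adapt to the policy. We then show what is lost by fixing it.

### 3.1 An Adversarial Benchmark

Let $\mathcal V\subseteq\mathcal F$ be the set of policies consistent with $\mathcal D$, and put $r_f(s,a)=\mathbb 1[a=f(s)]$. For every $f\in\mathcal V$, the demonstration has average reward one under $r_f$. AIL with these rewards therefore maximizes $\min_{f\in\mathcal V}J_{r_f}(\pi)$.

**Proposition 1.** *With $n=\widetilde O(\tau^2d/\varepsilon)$ steps, with probability at least $1-\delta$, every policy that maximizes $\min_{f\in\mathcal V}J_{r_f}$ to within $\varepsilon/(6\tau)$ has gap at most $\varepsilon$.*

The proof is in Appendix A.1.

### 3.2 The Star Number Obstructs Every Fixed Reward

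**Theorem 1.** *Let $\tau\ge17$ and $\ell=\lfloor(\tau-1)/2\rfloor$. Suppose that $\mathcal F$ has a star set of size $k+1\ge25$ and that $n\le\ell^2k/96$. For every fixed-reward reduction and every $\xi>0$, there is an instance on which, with probability at least $1/3$, some $\xi$-optimal policy has gap $1$.*

*The same holds if the solver's objective includes an entropy bonus with coefficient $\alpha\in(0,1]$, provided that $\xi\ge(1+\log A)2^{-\ell}$.*

The proof is in Appendix A.2.

**Remark 1.** The instance offers the solver many traps. Staying in a trap requires one wrong action about every $\tau/2$ steps. The expert visits star points several times more often than this. A reward that does not know which star point is exceptional must therefore charge the expert's own behavior at least as much as it charges some trap, up to the tolerance.

**Remark 2.** If $\mathfrak s=\infty$, Theorem 1 applies for every $n$. Together with Proposition 1, it separates adaptive from fixed rewards for every class with $d<\infty=\mathfrak s$.

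The next bounds apply to all learners. We use them to judge our upper bounds.

**Proposition 2.** *Let $\tau\ge4$. There is a universal $c>0$ such that every learner, even one that knows $P$, has worst-case expected gap at least*

1. *$c\min\{1,\tau d/n\}$ for any class with $d\ge2$;*
2. *$c\min\{1,\tau S/n\}$ for deterministic tabular experts with $S\ge4$;*
3. *$c\min\{1,\sqrt{S(A+\tau)/n}\}$ for stochastic tabular experts with $S\ge4$.*

The proof is in Appendix A.3.

## 4 Imitation with One RL Call via Value Flow

### 4.1 General Policy Classes

Choose any $\hat f\in\mathcal V$. Let $U$ be the set of states at which two members of $\mathcal V$ disagree, so that $\hat f=\pi^{\rm E}$ outside $U$. Let $m$ be the least positive multiple of $\tau$ with $13m2^{-m/\tau}\le\varepsilon/4$, and define

$$r(s,a)=1-\frac{\mathbb 1[s\in U]+3m\,\mathbb 1[a\ne\hat f(s)]}{1+3m}.\tag{2}$$

The combination of a disagreement cost and a cloning cost is due to Brantley et al. (2020). What we add is the weighting and the guarantee.

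**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) With $n=\widetilde O(\tau^2\mathfrak s+\tau^3d/\varepsilon)$ steps, with probability at least $1-\delta$, every $\varepsilon/(64m^2)$-optimal policy for (2) has gap at most $\varepsilon$.*

*(b) If the reward may also use the time modulo $m$ and two bits of memory, then $n=\widetilde O(\tau\mathfrak s+\tau d/\varepsilon)$ steps and tolerance $\varepsilon/(64m)$ suffice.*

The proof is in Appendix B.1. Taking $\delta=\varepsilon$ and combining with Theorem 1 and Proposition 2 gives the characterization.

**Corollary 1.** *Let $\tau\ge17$. Fixed-reward reductions can reach every accuracy for $\mathcal F$ if and only if $\mathfrak s<\infty$. If $25\le\mathfrak s<\infty$, $d\ge2$ and $\varepsilon$ is below a universal constant, the number of steps needed is $\Omega(\tau^2\mathfrak s+\tau d/\varepsilon)$ and $\widetilde O(\tau^2\mathfrak s+\tau^3d/\varepsilon)$.*

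**Remark 3.** Counting every visit to $U$ as a possible mistake would give a bound proportional to $\mathfrak s/\varepsilon$. Theorem 2 replaces this by $\mathfrak s+d/\varepsilon$. By Proposition 2, part (b) is optimal up to logarithms among all learners once $\varepsilon\le d/\mathfrak s$.

Both parts follow from one lemma. Divide time into blocks of length $m$, and fix $\kappa\in\{1,m\}$. For each block, define

$$u=\min\{\kappa,\#\{t:s_t\in U\}\},\qquad v=\min\{\kappa,\#\{t:a_t\ne\hat f(s_t)\}\},\qquad c=u+3\kappa v.$$

Let the reward at a step be $1-\Delta/(1+3\kappa)$, where $\Delta$ is the increase of $c$ at that step. For $\kappa=m$ this is (2). For $\kappa=1$ it uses a clock and two bits.

For a stationary expert block, put $q=\mathbb E u$ and $e=\mathbb P(v\ge1)$. Let $\eta=2^{-m/\tau}$.

**Lemma 1 (Value flow).** *Suppose that $\hat f=\pi^{\rm E}$ outside $U$ and that $q\le1/2$. If $J_r(\pi)\ge J_r(\pi^{\rm E})-\xi$, then*

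$${\rm Gap}(\pi)\le20\kappa^2e+13\kappa\eta+16\kappa m\xi.$$

*Proof.* Run $\pi$, and let $u_j,v_j,c_j$ refer to block $j$. A *mistake* is an action $a_t\ne\pi^{\rm E}(s_t)$. Let $M_j$ be the event that block $j$ contains a mistake. Let $N_j=M_j\setminus M_{j-1}$ be the event that a run of such blocks begins at $j$. Put $p_j=\mathbb P(M_j)$ and $w_j=\mathbb P(v_j\ge1)$.

For each $j\ge2$, define a *shadow* trajectory. It starts at the learner's state at the beginning of block $j-1$ and follows $\pi^{\rm E}$ for two blocks. It shares the learner's transitions until the learner makes a mistake, and uses fresh randomness afterwards. Given the history up to its start, its second block is within $\eta$ in total variation of a stationary expert block, by (1). Let $\tilde u_j$ be the value of $u$ on that second block.

**Step I: Runs of mistakes rarely begin without being charged.** Suppose that $N_j$ occurs and $v_j=0$. The first mistake in block $j$ is then made at a state where $\hat f\ne\pi^{\rm E}$, and the shadow is at the same state. Hence

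$$\mathbb P(N_j)\le w_j+e+\eta.\tag{3}$$

**Step II: Prolonging a run costs more than following the expert.** A block with a mistake has $u_j\ge1$ or $v_j\ge1$. Outside $M_{j-1}\cup M_j$ we have $u_j=\tilde u_j$. Moreover, $M_{j-1}\cup M_j\subseteq M_{j-2}\cup N_{j-1}\cup N_j$. Thus, for $j\ge3$,

$$u_j\ge\mathbb 1_{M_j}-\mathbb 1[v_j\ge1]+\tilde u_j\big(1-\mathbb 1_{M_{j-2}}-\mathbb 1_{N_{j-1}}-\mathbb 1_{N_j}\big).$$

The event $M_{j-2}$ is decided before the shadow starts, and $0\le\tilde u_j\le\kappa$. Taking expectations gives

$$\mathbb Eu_j\ge p_j-w_j+q(1-p_{j-2})-\kappa\eta-\kappa\big(\mathbb P(N_{j-1})+\mathbb P(N_j)\big).\tag{4}$$

**Step III: Comparison with the expert.** Let $\bar p$ and $\bar c$ be the averages of $p_j$ and $\mathbb Ec_j$ over $j\le K$. Insert (3) into (4) and use $3\kappa\,\mathbb Ev_j\ge(1+2\kappa)w_j$. This yields

$$\bar c\ge q+(1-q)\bar p-2\kappa e-3\kappa\eta-O(1/K).$$

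The expert's long-run cost per block is at most $q+3\kappa^2e$. By hypothesis, therefore, $\limsup_K\bar c\le q+3\kappa^2e+4\kappa m\xi$. The additive term $q$ cancels. Since $1-q\ge1/2$,

$$\limsup_K\bar p\le10\kappa^2e+6\kappa\eta+8\kappa m\xi.$$

Finally, block $j$ equals the shadow's second block outside $M_{j-1}\cup M_j$. Its law is thus within $p_{j-1}+p_j+\eta$ of the stationary expert law. Hence ${\rm Gap}(\pi)\le2\limsup_K\bar p+\eta$. ∎

> **Takeaway.** The uncertainty penalty only has to make a long absence from expert behavior unprofitable. It can do so at an accuracy independent of $\varepsilon$.

### 4.2 A Minimax-Optimal Reward for Tabular Experts

Consider the support reward $\mathbb 1[(s,a)\in\mathcal D]$ studied by Ciosek (2022). Lemmas 2 and 3 in Appendix C already sharpen its risk bound to $O(\tau^2S/n+\tau\xi)$. To remove another factor of $\tau$, we give full reward only at states from which the expert is seen to stay within the support.

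Split $\mathcal D$ into halves, and let $K$ be the set of states in the first half. Set $m=\tau\lceil\log_2n\rceil$ and $L=\lceil\log_2(Sn)\rceil$.

For each state $s$, scan the second half. A *trial* of $s$ consists of $m$ consecutive states beginning at a visit to $s$. The first trial begins at the first visit, and each later trial begins at the first visit after the preceding trial ends. Let $T$ be the set of states whose first $L$ trials are complete and lie entirely in $K$. Then $T\subseteq K$, and the expert's action is known on $K$. Define

$$r(s,a)=1-\frac{\mathbb 1[s\notin T]+m\,\mathbb 1[s\in K,\ a\ne\pi^{\rm E}(s)]}{1+m}.\tag{5}$$

**Theorem 3.** *For deterministic tabular experts, the reward (5) has risk $R_\xi=\widetilde O(\tau S/n+\tau\xi)$.*

The proof is in Appendix B.2.

**Remark 4.** By Proposition 2, neither adversarial training nor knowledge of $P$ improves this rate by more than logarithms. There is no conflict with Theorem 1, whose instances have many states with the same feature.

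### 4.3 Stochastic Experts

Ciosek (2022) observed that a reward alone cannot make an unregularized solver reproduce a stochastic expert, because a deterministic optimal policy always exists. Some randomness must be supplied. We supply it by running the cloned policy wherever the data are plentiful.

Let $n(s)$ be the number of visits to $s$ in $\mathcal D$, and let $\hat\pi(\cdot|s)$ be the empirical action distribution. Put

$$m=\tau\lceil\log_2n\rceil,\quad\beta=A\log(n+1)+\log(Sn^2),\quad k=(72\tau^2+2m)\beta,\quad K=\{s:n(s)\ge k\}.$$

On $K$, the solver's action is replaced by a fresh draw from $\hat\pi(\cdot|s)$. Elsewhere it is executed unchanged. The reward is $\mathbb 1[s\in K]$. This is one ordinary RL problem on the same state space, and setting it up requires no knowledge of $P$.

**Theorem 4.** *For stochastic tabular experts, the risk of the executed policy satisfies*

$$R_\xi\le7\sqrt{\frac{S(A+\tau)}n}+\widetilde O\Big(\frac{\tau^3SA}n\Big)+6\tau\xi.$$

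The proof is in Appendix B.3. The leading term matches Proposition 2 up to a universal constant.

## 5 Related Work

**Fixed-Reward Imitation.** The closest work is Ciosek (2022), whose setting and error measure we adopt. That paper also assumes that the learner's chain is ergodic, which we do not need. The observation that a long stretch of correct actions restores the expert's distribution is taken from it. Lemma 1 adds the cancellation of the expert's own uncertainty cost. Brantley et al. (2020) prove a finite-horizon bound with a coefficient built from density ratios and ensemble variances. Our bounds depend only on the class and the expert's mixing time.

**Distribution Matching.** Xu et al. (2026) remove the adversary by optimizing Q-functions under Bellman constraints. Their implicit reward is flat outside the demonstrations but still depends on the dynamics elsewhere. We borrow their mechanism, and none of our proofs depends on their theorems. Minimax rates in the episodic setting are studied by Rajaraman et al. (2020, 2021), Swamy et al. (2022) and Foster et al. (2024). Zhou et al. (2026) obtain fast rates for regularized AIL, and Zahavy et al. (2019) study iterative apprenticeship learning with average rewards. Cloning on covered states and planning elsewhere follows Mimic-MD (Rajaraman et al., 2020). Separating states by visit count goes back to Kearns & Singh (2002).

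**The Star Number.** Hanneke & Yang (2015) introduced this parameter for active learning. It also appears in contextual bandits (Foster et al., 2020) and in work on selective sampling and interactive imitation (Sekhari et al., 2023). Our Lemma 4 adapts the compression argument of Wiener et al. (2015) and Hanneke & Yang (2015) to blocks of a trajectory.

## 6 Conclusion

For mixing experts, a reward fixed from the demonstrations suffices exactly when the policy class has finite star number. The resulting cost is $\widetilde\Theta(\tau^2\mathfrak s)$ steps, paid once. In tabular problems, one RL call is as efficient in demonstrations as any method, up to logarithms for deterministic experts and in the leading term for stochastic ones.

Two quantitative gaps remain. The coefficient of $d/\varepsilon$ for memoryless rewards is only located between $\tau$ and $\tau^3$, and the lower-order term of Theorem 4 may not be tight. Our results count demonstrations, and do not bound the solver's interactions or the cost of computing $U$. They also require the expert to mix from every state, which excludes irreversible failures.

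## References

- Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Brantley, K., Sun, W., Henaff, M. Disagreement-regularized imitation learning. *ICLR*, 2020.
- Ciosek, K. Imitation learning by reinforcement learning. *ICLR*, 2022.
- Cover, T., Thomas, J. *Elements of Information Theory*, 2nd ed., 2006.
- Foster, D., Block, A., Misra, D. Is behavior cloning all you need? *NeurIPS*, 2024.
- Foster, D., Rakhlin, A., Simchi-Levi, D., Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104, 2020.
- Hanneke, S., Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Ho, J., Ermon, S. Generative adversarial imitation learning. *NeurIPS*, 2016.
- Kearns, M., Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Levin, D., Peres, Y. *Markov Chains and Mixing Times*, 2nd ed., 2017.
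- Natarajan, B. On learning sets and functions. *Machine Learning*, 1989.
- Rajaraman, N., Yang, L., Jiao, J., Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K., Jiao, J. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- Reddy, S., Dragan, A., Levine, S. SQIL: Imitation learning via reinforcement learning with sparse rewards. *ICLR*, 2020.
- Ross, S., Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Sekhari, A., Sridharan, K., Sun, W., Wu, R. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- Swamy, G., et al. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.
- Wang, R., Ciliberto, C., Amadori, P., Demiris, Y. Random expert distillation. *ICML*, 2019.
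- Wiener, Y., Hanneke, S., El-Yaniv, R. A compression technique for analyzing disagreement-based active learning. *JMLR*, 2015.
- Xu, T., Wang, C., Zhai, X., Li, Z., Li, Y.-C., Yu, Y. Non-adversarial imitation learning provably free of compounding errors: The value flow mechanism. *ICML*, 2026.
- Zahavy, T., Cohen, A., Kaplan, H., Mansour, Y. Unknown mixing times in apprenticeship and reinforcement learning. arXiv:1905.09704, 2019.
- Zhou, H., Li, S., Braverman, A., Zhang, W. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## A Omitted Results in Section 3

### A.1 Proof of Proposition 1

Apply Lemma 4 with $m=1$. With probability at least $1-\delta$, every $f\in\mathcal V$ satisfies $\mu(f\ne\pi^{\rm E})\le\varepsilon/(6\tau)$. The expert's objective is then at least $1-\varepsilon/(6\tau)$, so the learner's is at least $1-\varepsilon/(3\tau)$. The expert belongs to $\mathcal V$, so every occupancy of the learner has $\nu(a\ne\pi^{\rm E}(s))\le\varepsilon/(3\tau)$. Lemma 2 completes the proof. ∎

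### A.2 Proof of Theorem 1

We treat all $\alpha\in[0,1]$ together. Put $b=1+\log A$, and assume without loss of generality that $\xi\le b$. Take points $x_0,\dots,x_k$ and policies $f_0,\dots,f_k$ such that, on these points, $f_i$ differs from $f_0$ exactly at $x_i$, for $1\le i\le k$.

**Construction.** The expert is $f_i$, with $i$ uniform on $[k]$. Let $\mathcal S=\{x_0,\dots,x_k\}\times[M]$. The first coordinate of a state is its feature, and the second is its *label*. We describe a finite list of *roles* and assign them to states by a uniformly random injection that respects features. The integers $B$, $T$ and $M$ are chosen at the end.

- *Core.* For each $0\le j\le k$ there are $B$ roles with feature $x_j$. Let $w_0=1-8/\ell$ and $w_j=8/(\ell k)$ for $j\ge1$. Under every action, the index $j$ is kept with probability $1-1/\ell$ and is otherwise redrawn from $w$. The next role is uniform among those with the resulting index. *Entering the core* means moving to its stationary distribution $\mu$.
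- *Traps.* For each pair $(j,j')$ there are $T$ traps. Each has keys $y_1,\dots,y_\ell$ with feature $x_j$ and fillers $z_1,\dots,z_\ell$ with feature $x_{j'}$. Every action moves along $z_1\to\dots\to z_\ell\to y_1$. At $y_t$, the action $f_i(x_j)$ leads to $y_{t+1}$, or enters the core if $t=\ell$. Every other action leads to $z_1$.
- *Corridor.* There is one role with feature $x_0$ for each trap. These roles form a line that begins at the initial state. The action $f_0(x_0)$ leads to $z_1$ of the associated trap. Other actions advance along the line, except at the last role, where they also lead to its trap.

States without a role enter the core. From outside the core, the expert enters it within $2\ell+1\le\tau$ steps. From inside, its distance from $\mu$ after $\tau$ steps is at most $(1-1/\ell)^\tau<1/4$. The instance is therefore valid, and the demonstration stays in the core.

**It suffices to find one good trap.** Given the reward, define

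$$v(s)=\max_{p\in\Delta(\mathcal A)}\Big\{\sum_ap(a)r(s,a)+\alpha\mathcal H(p)\Big\}\in[0,b].$$

Let $p_s$ be a maximizer, chosen to be a point mass if $\alpha=0$. By concavity of entropy, a policy's objective is at most

$$\Phi(\nu)=\nu(r)+\alpha\sum_s\bar\nu(s)\mathcal H(\nu(\cdot|s))$$

for each of its occupancies $\nu$.

A flow puts no mass on the corridor or on states without a role. It is thus a mixture of a flow on the core and flows on single traps, and $\Phi$ is the corresponding average. A flow on the core has $\Phi\le\mu(v)$. Every cycle in a trap passes through $z_1$. A flow $\nu$ on a trap is therefore realized, with objective $\Phi(\nu)$, by walking to that trap and playing $\nu(\cdot|s)$.

Consequently, if some policy remains in a trap with objective at least $\mu(v)-\xi$, then the best policy that remains in a trap is $\xi$-optimal. Its gap is $1$.

**Removing the dependence on $i$.** We may draw the labels of the roles independently and uniformly, since the probability of a collision tends to zero as $M\to\infty$. Let $\mathcal D_0$ be the demonstration with its actions replaced by those of $f_0$. It is independent of $i$. It differs from $\mathcal D$ only if the feature $x_i$ is visited, which has probability at most

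$$\Big(1+\frac n\ell\Big)\frac8{\ell k}\le\frac1k+\frac1{12}.\tag{6}$$

We analyze the reward computed from $\mathcal D_0$, and subtract (6) at the end. Condition on the reduction's randomness, the demonstrated sequence of roles, and the labels of those roles. Then $v$ is fixed, $i$ is uniform, and all other labels are independent and uniform.

**The value of the core.** Let $Y$ be a state with feature drawn from $w$ and a uniform label. Put $\gamma=\xi/(4b)$. Let $v^*$ be the largest number with $\mathbb P(v(Y)\ge v^*)\ge\gamma$, so that $\mathbb P(v(Y)>v^*)<\gamma$. Let $\Lambda$ be the average of $(v^*-v(s))_+$ over all states with features $x_1,\dots,x_k$. Then

$$\mathbb Ev(Y)\le v^*-8\Lambda/\ell+\xi/4.$$

The conditional mean of $\mu(v)$ is within $bn/B$ of $\mathbb Ev(Y)$, and its conditional variance is at most $b^2/B$. Hence, with probability tending to one as $B\to\infty$, uniformly in $v$,

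$$\mu(v)\le v^*-8\Lambda/\ell+\xi/2.\tag{7}$$

**Most experts admit cheap keys.** Call a state with feature in $\{x_1,\dots,x_k\}$ *cheap* if $v(s)\ge v^*-4\Lambda$. By Markov's inequality, at least $3/4$ of these states are cheap. For at least $2k/3$ indices $j$, therefore, at least $1/4$ of the states with feature $x_j$ are cheap.

Call $s$ *$f$-evasive* if it is cheap and $p_s(f(s))\le1/2$. Since $f_j(x_j)\ne f_0(x_j)$, each cheap state with feature $x_j$ is $f_0$-evasive or $f_j$-evasive. Call $i$ *vulnerable* if, for some feature, at least $1/8$ of its states are $f_i$-evasive.

Suppose that two features each have a fraction at least $1/8$ of $f_0$-evasive states. Then every $i$ is vulnerable, because $f_i$ agrees with $f_0$ on one of them. Otherwise, all but at most one of the indices $j$ found above have a fraction at least $1/8$ of $f_j$-evasive states. In both cases, $i$ is vulnerable with probability at least $2/3-1/k$.

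**The value of a trap.** Fix a vulnerable $i$, and let $x_j$ be a feature witnessing this. By the definition of $v^*$, some feature $x_{j'}$ has $v\ge v^*$ on a fraction at least $\gamma$ of its states. With probability at least $(\gamma/8)^\ell$, a trap of type $(j,j')$ has only $f_i$-evasive keys and only fillers with $v\ge v^*$. These events are independent across traps. Such a trap thus exists with probability tending to one as $T\to\infty$.

In this trap, play $p_s$ everywhere except at $y_\ell$, where we play an action other than $f_i(x_j)$. This policy never leaves. Each cycle from $z_1$ to $z_1$ contains $\ell$ fillers and, in expectation, at most two keys. It reaches $y_\ell$ with probability at most $2^{1-\ell}$, and with probability zero if $\alpha=0$. By the renewal-reward theorem, the objective is at least

$$v^*-\frac{8\Lambda+b\,2^{1-\ell}\,\mathbb 1[\alpha>0]}{\ell}\ge v^*-\frac{8\Lambda}\ell-\frac\xi4.$$

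By (7), this is at least $\mu(v)-\xi$.

Take $B$ and $T$ large, and then $M$ large. A $\xi$-optimal policy with gap $1$ exists with probability at least $2/3-2/k-1/12-o(1)\ge1/2-o(1)$. Averaging over $i$ and the injection gives a fixed instance on which the probability is at least $1/3$. ∎

### A.3 Proof of Proposition 2

Let $\ell=\lfloor\tau/2\rfloor\ge2$. The states are $o$ and, for each $i\in[D]$, three states $y_i,z_{i,0},z_{i,1}$. At each step the chain restarts with probability $1/\ell$. A restart leads to a uniform $y_i$ with probability $p$, and to $o$ otherwise. Without a restart, $o$ and the $z$-states stay put, while $y_i$ moves to $z_{i,1}$ under one designated action and to $z_{i,0}$ under the others. The mixing assumption holds because $(1-1/\ell)^\tau<1/4$.

The expert takes the designated action at $y_i$ with probability $\theta_i$. Every flow gives $\{z_{i,0},z_{i,1}\}$ the same mass $(p/D)(1-1/\ell)$. Let $\hat\theta_i$ be the fraction of this mass that an occupancy of the learner puts on $z_{i,1}$. Then

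$${\rm Gap}\ge\frac p{2D}\sum_i|\hat\theta_i-\theta_i|.\tag{8}$$

The restart times and destinations do not depend on $\theta$. Each segment of type $i$ between restarts reveals at most one Bernoulli$(\theta_i)$ draw. The expected number of such segments meeting the data is at most $p(1+n/\ell)/D$.

**Deterministic experts.** Draw $\theta$ uniformly from $\{0,1\}^D$, and take $p=\min\{1,D/(2+2n/\ell)\}$. Each type is absent with probability at least $1/2$. Hence $\mathbb E|\hat\theta_i-\theta_i|\ge1/4$ and $\mathbb E\,{\rm Gap}\ge p/8$.

For part 1, take $D=d-1$. Give $y_i,z_{i,0},z_{i,1}$ the $i$-th shattered point as their feature, and give $o$ the remaining point, with its action fixed. For part 2, take $D=\lfloor(S-1)/3\rfloor$, fix the expert's actions outside the $y_i$, and let surplus states restart immediately.

**Stochastic experts.** In the tabular construction, take $p=1$ and $\theta_i=1/2\pm\gamma$ with independent uniform signs, where

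$$\gamma=\min\Big\{\frac14,\sqrt{\frac D{32(1+n/\ell)}}\Big\}.$$

Changing one sign changes the law of the data by a KL divergence of at most $16\gamma^2(1+n/\ell)/D\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two-point bound gives $\mathbb E|\hat\theta_i-\theta_i|\ge\gamma/2$. By (8), the expected gap is $\Omega(\min\{1,\sqrt{\tau S/n}\})$.

For the dependence on $A$, let the states be independent and uniform. Group the actions at each state into pairs, giving $D=S\lfloor A/2\rfloor$ pairs in total. The expert picks a pair $i$ at its current state uniformly, and plays its second action with probability $\theta_i$. Let $\hat\theta_i$ be $D$ times the learner's mass on that state and action. Then (8) holds with $p=1$. The same argument, with $n$ in place of $1+n/\ell$, gives $\Omega(\min\{1,\sqrt{SA/n}\})$. The larger of the two bounds proves part 3. ∎

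## B Omitted Results in Section 4

### B.1 Proof of Theorem 2

Note that $m=\widetilde O(\tau)$, and that $q$ is at most $\kappa$ times the probability that a stationary expert block meets $U$. By Lemma 4, a sample size

$$n=\widetilde O\big(\tau(\kappa\mathfrak s+\kappa^2d/\varepsilon)\big)$$

ensures $q\le1/2$ and $e\le\varepsilon/(40\kappa^2)$ with probability at least $1-\delta$. With $\xi=\varepsilon/(64\kappa m)$, Lemma 1 bounds the gap by $\varepsilon/2+\varepsilon/4+\varepsilon/4$. Take $\kappa=m$ for (a) and $\kappa=1$ for (b). ∎

### B.2 Proof of Theorem 3

Given $K$, let $\psi(s)$ be the probability that an expert path $s_1,\dots,s_m$ with $s_1=s$ contains a state outside $K$. For the class of all deterministic policies, $\mathfrak s=S$, and the disagreement region of the first half of the data is $K^c$. Lemma 4 with $\delta=1/n$ therefore gives $\mathbb E\mu(\psi)=\widetilde O(\tau S/n)$.

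**The set $T$.** Extend the demonstration indefinitely. By the strong Markov property, each trial of $s$ leaves $K$ with conditional probability $\psi(s)$. Hence, except with probability $S2^{-L}\le1/n$,

$$\psi\le1/2\quad\text{on }T.\tag{9}$$

A state visited at least $mL$ times in the second half has $L$ complete trials. Given the first half, one of the first $L$ trials of $s$ leaves $K$ with probability at most $L\psi(s)$. By Lemma 3,

$$\mathbb E\mu(T^c)\le\frac{S(2mL+16\tau)}{\lfloor n/2\rfloor}+L\,\mathbb E\mu(\psi)=\widetilde O(\tau S/n).$$

**A contraction.** Assume (9), and let $\nu$ be an occupancy of a $\xi$-optimal policy. Put $\zeta=\nu(s\in K,\,a\ne\pi^{\rm E}(s))$. Comparison with the expert gives

$$c:=\bar\nu(T^c)+m\zeta\le\mu(T^c)+(m+1)\xi.$$

Run the stationary policy $\nu(\cdot|s)$ from $\bar\nu$, so that each step has law $\nu$. Couple it with the expert from the same initial state. The two paths reach the same state after $m$ steps unless the first makes a mistake in $K$ or the second leaves $K$. Writing $\theta={\rm TV}(\bar\nu,\mu)$ and using (1),

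$$\theta\le m\zeta+\bar\nu(\psi)+1/n.$$

By (9), $\psi\mathbb 1_T$ takes values in $[0,1/2]$. Hence $\bar\nu(\psi)\le\bar\nu(T^c)+\mu(\psi)+\theta/2$, and so $\theta\le2(c+\mu(\psi)+1/n)$.

Since $T\subseteq K$, the total mass of mistakes under $\nu$ is at most $c$. Therefore

$${\rm TV}(\nu,\nu^{\rm E})\le\theta+c\le3c+2\mu(\psi)+2/n.$$

Taking expectations, and adding $1/n$ for the failure of (9), proves the theorem. ∎

### B.3 Proof of Theorem 4

The actions at successive visits to $s$ can be generated from an i.i.d. sequence with law $\pi^{\rm E}(\cdot|s)$. For the empirical distribution $\hat p$ of $N$ i.i.d. draws from a law $p$ on $A$ points, $\mathbb P({\rm KL}(\hat p\|p)>x)\le(N+1)^Ae^{-Nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). Take a union bound over $s$ and $N\le n$. With probability at least $1-1/n$,

$${\rm KL}\big(\hat\pi(\cdot|s)\,\|\,\pi^{\rm E}(\cdot|s)\big)\le\beta/n(s)\quad\text{for all visited }s.\tag{10}$$

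We assume (10) in the next two paragraphs.

**The solver rarely leaves $K$.** Let $w(s)=\min\{1,k/n(s)\}$, which equals one outside $K$. The policy that plays $\hat\pi$ on $K$ and $\pi^{\rm E}$ elsewhere is available to the solver. Let $\mu'$ be its limiting average state distribution, which is stationary for it. Put $Q=\mu'P_{\rm E}^m$. The chain rule, data processing and (10) give

$${\rm KL}(\mu'\|Q)\le m(\beta/k)\,\mu'(w)\le\mu'(w)/2.$$

Now use the Donsker–Varadhan inequality, the bound $\exp(w)\le1+2w$, and (1):

$$\mu'(w)\le{\rm KL}(\mu'\|Q)+\log Q(\exp w)\le\mu'(w)/2+2(\mu(w)+1/n).$$

Thus every occupancy $\nu$ of a $\xi$-optimal policy satisfies

$$\bar\nu(K^c)\le4(\mu(w)+1/n)+\xi.\tag{11}$$

**A contraction.** Let $\hat\nu$ and $\hat\mu$ be the empirical state-action and state distributions. With ${\rm Adv}_g$ from Lemma 2, define

$$Z_1=\max_{0\le g\le1}|\hat\nu({\rm Adv}_g)|,\qquad Z_2=\|\hat\mu-\mu\|_1.$$

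Let $\Delta_g(s)=\sum_a\hat\pi(a|s){\rm Adv}_g(s,a)$ on $K$, and $\Delta_g=0$ elsewhere. Lemma 2, Pinsker's inequality and (10) give $|\Delta_g|\le3\tau\sqrt{\beta/(2k)}\le1/4$.

Both $\nu$ and $\hat\nu$ have conditional action law $\hat\pi$ on $K$, and $\hat\mu(K^c)\le kS/n$. Therefore

$$\nu(g)-\nu^{\rm E}(g)=\nu({\rm Adv}_g)\le\hat\nu({\rm Adv}_g)+(\bar\nu-\hat\mu)(\Delta_g)+3\tau\big(\bar\nu(K^c)+kS/n\big).$$

The middle term on the right is at most ${\rm TV}(\nu,\nu^{\rm E})/2+Z_2/4$. Maximizing over $g$ and rearranging gives

$${\rm TV}(\nu,\nu^{\rm E})\le2Z_1+Z_2/2+6\tau\big(\bar\nu(K^c)+kS/n\big).\tag{12}$$

**The statistical terms.** Lemma 3 and Cauchy–Schwarz give $\mathbb EZ_2\le2\sqrt{\tau S/n}$.

Write ${\rm Adv}_x$ and ${\rm Adv}_{x,b}$ for the advantages of the indicators of the state $x$ and of the pair $(x,b)$. From the definition,

$${\rm Adv}_{x,b}=F_{x,b}+\pi^{\rm E}(b|x){\rm Adv}_x,\qquad F_{x,b}(s,a)=\mathbb 1[s=x]\big(\mathbb 1[a=b]-\pi^{\rm E}(b|x)\big).$$

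By linearity in $g$,

$$Z_1\le\sum_{x,b}|\hat\nu(F_{x,b})|+\sum_x|\hat\nu({\rm Adv}_x)|.$$

Each function $F$ appearing here has mean zero under $\pi^{\rm E}(\cdot|s)$ for every $s$. Its values along the demonstration are therefore martingale differences, and $\mathbb E|\hat\nu(F)|\le\sqrt{\nu^{\rm E}(F^2)/n}$.

Clearly $\nu^{\rm E}(F_{x,b}^2)\le\nu^{\rm E}(x,b)$. Let $h$ be the function of Lemma 2 for the indicator $\mathbb 1_x$. Then $h-P_{\rm E}h=\mathbb 1_x-\mu(x)$ and ${\rm Adv}_x=Ph-P_{\rm E}h$. By Jensen's inequality,

$$\nu^{\rm E}({\rm Adv}_x^2)\le\mu(h^2)-\mu((P_{\rm E}h)^2)=\mu\big((\mathbb 1_x-\mu(x))(h+P_{\rm E}h)\big)\le8\tau\mu(x).$$

Cauchy–Schwarz now gives $\mathbb EZ_1\le\sqrt{SA/n}+\sqrt{8\tau S/n}$. It follows that $\mathbb E[2Z_1+Z_2/2]\le7\sqrt{S(A+\tau)/n}$.

Finally, Lemma 3 gives $\mathbb E\mu(w)\le S(2k+16\tau)/n$, and $k=\widetilde O(\tau^2A)$. Substitute (11) into (12), take expectations, and add $1/n$ for the failure of (10). ∎

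## C Technical Lemmas

**Lemma 2.** *For $g:\mathcal S\times\mathcal A\to[0,1]$, define $\bar g(s)=\sum_a\pi^{\rm E}(a|s)g(s,a)$ and*

$$h=\sum_{t\ge0}\big(P_{\rm E}^t\bar g-\nu^{\rm E}(g)\big),\qquad{\rm Adv}_g(s,a)=g(s,a)-\nu^{\rm E}(g)+(Ph)(s,a)-h(s).$$

*Then $\|h\|_\infty\le2\tau$. For each $s$, the function ${\rm Adv}_g(s,\cdot)$ has mean zero under $\pi^{\rm E}(\cdot|s)$, and any two of its values differ by at most $3\tau$. Every flow satisfies $\nu(g)-\nu^{\rm E}(g)=\nu({\rm Adv}_g)$. In particular, for a deterministic expert,*

$${\rm TV}(\nu,\nu^{\rm E})\le3\tau\,\nu(a\ne\pi^{\rm E}(s)).$$

*Proof.* By (1), both $\|h\|_\infty$ and $\max h-\min h$ are at most $\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$. Two values of ${\rm Adv}_g(s,\cdot)$ thus differ by at most $1+2\tau\le3\tau$. The mean is zero because $h-P_{\rm E}h=\bar g-\nu^{\rm E}(g)$. The flow equation gives $\nu(Ph-h)=0$, which proves the identity. For a deterministic expert, ${\rm Adv}_g$ vanishes at the expert's action. Maximizing over $g$ gives the last claim. ∎

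**Lemma 3.** *Let $n(s)$ count the visits to $s$ in a stationary expert trajectory of length $n$. Then ${\rm Var}\,n(s)\le4\tau n\mu(s)$. For every $k>0$,*

$$\mu(s)\,\mathbb P(n(s)<k)\le\mu(s)\,\mathbb E\min\{1,k/n(s)\}\le\frac{2k+16\tau}n.$$

*Proof.* By (1), the covariance of two visit indicators at lag $t$ is at most $\mu(s)2^{-\lfloor t/\tau\rfloor}$. Summing gives the variance bound. If $\mu(s)>0$, Chebyshev's inequality yields $\mathbb P(n(s)<n\mu(s)/2)\le16\tau/(n\mu(s))$. On the complementary event, $k/n(s)\le2k/(n\mu(s))$. ∎

**Lemma 4.** *Let $g=\tau\lceil\log_2(3n/\delta)\rceil$ and $N=\lfloor n/(m+g)\rfloor\ge1$. Let $\omega$ be an independent stationary expert block of length $m$. With probability at least $1-\delta$ over the data, and for a universal constant $C$,*

$$\max_{f\in\mathcal V}\mathbb P_\omega(f\ne\pi^{\rm E}\text{ somewhere in }\omega)\le C\,\frac{d\log(2NmA)+\log(6/\delta)}N$$

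*and, if $N>\mathfrak s$,*

$$\mathbb P_\omega(\omega\text{ meets }U)\le\frac{\mathfrak s\log(N+1)+\log(3/\delta)}{N-\mathfrak s}.$$

*Proof.* Extract $N$ blocks of length $m$, separated by gaps of length $g$. By (1), their joint law is within $N2^{-g/\tau}\le\delta/3$ of that of independent stationary blocks. Discarding the other data can only enlarge $\mathcal V$ and $U$. It thus suffices to prove each bound for independent blocks, with failure probability $\delta/3$.

For the first bound, Natarajan's lemma (1989) says that $\mathcal F$ induces at most $(2Nm)^dA^{2d}$ labelings of $2Nm$ points. This also bounds the number $G$ of patterns that the events "$f$ errs somewhere in the block" induce on $2N$ blocks. The double-sampling inequality (Blumer et al., 1989) states that, for $z\ge8/N$, the sample misses some event of probability greater than $z$ with probability at most $2G\,2^{-zN/2}$. Solving for $z$ gives the first bound.

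For the second, choose an inclusion-minimal set of sampled states whose expert labels determine the same $\mathcal V$. By minimality, for each state in this set, some $f\in\mathcal F$ disagrees with the expert there and agrees on the rest of the set. The features of these states form a star set, so there are at most $\mathfrak s$ of them.

Hence $U$ is the disagreement region determined by some set $I$ of at most $\mathfrak s$ blocks, and no sampled block meets $U$. Fix $I$. The probability that its region is met by $\omega$ with probability greater than $z$, yet is missed by all the other blocks, is at most $\exp(-z(N-\mathfrak s))$. A union bound over the at most $(N+1)^{\mathfrak s}$ choices of $I$ completes the proof. ∎
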